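# Determinantal Designs Quadratically Oversample the Parametric Part of Gaussian Kernel Semi-parametric Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fanuel, Schreurs and Suykens showed that semi-parametric interpolation on a determinantal design of mean size $p+d_{\rm eff}$ reproduces the regularized regressor on average. We determine how far this size can be reduced when the goal is to estimate the parametric component. The model is their case study, a polynomial plus a function in the Gaussian kernel space, on a cube in $\mathbb R^d$. For $d\neq2$, we find up to constants the minimax risk of every polynomial coefficient when $n$ noisy measurements are taken at $k$ sites. We also find the rate of determinantal designs. They need of order $d_{\rm eff}$ sites to match the full data set. For $d\ge3$, of order $\sqrt{d_{\rm eff}}$ sites are necessary and sufficient, and they can be selected from the same inputs and used with the same estimator. For $d=2$ this holds up to a power of $\log d_{\rm eff}$, and for $d=1$ determinantal designs are optimal. The improved designs lie near rational curves in a shrinking neighbourhood of one point.

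## 1. Introduction

A semi-parametric model adds a few interpretable terms to a kernel regressor, and the coefficients of these terms are often what the user wants to know. The risk bounds available for subsampled models mostly concern fitted values. In this paper, we study the number of design points needed for the coefficients.

**Determinantal designs.** Consider $n$ inputs with kernel matrix $K$, and let $V$ be the $n\times p$ matrix of parametric features. Let $\widetilde K=\mathbb P_{V^\perp}K\mathbb P_{V^\perp}$, where $\mathbb P_{V^\perp}$ projects onto the orthogonal complement of the columns of $V$. Fanuel, Schreurs and Suykens [9] select a subset $\mathcal C$ with the partial-projection determinantal point process $DPP(K/\lambda,V)$ of [1]. They prove that the interpolator on $\mathcal C$ averages to the penalized least-squares regressor on all the inputs. The mean size of the design is

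$$
\mathbb E|\mathcal C|=p+d_{\rm eff}(\widetilde K/\lambda),\qquad d_{\rm eff}(\widetilde K/\lambda)=\operatorname{Tr}\big(\widetilde K(\widetilde K+\lambda\mathbb I)^{-1}\big).
$$

**The Gaussian kernel with a polynomial trend.** We work in the setting of [9, Section 3.2]. Let $X=[-a,a]^d$, and let $\mathcal H_1$ be the reproducing kernel Hilbert space of $\exp(-|x-x'|^2/2)$, with norm $\|\cdot\|$. Other bandwidths correspond to other values of $a>0$. The unknown function is

$$
f=q+g,\qquad q(x)=\sum_{|\alpha|\le r}\beta_\alpha x^\alpha,\qquad \|g\|\le1. \tag{1.1}
$$

No nonzero polynomial agrees on $X$ with an element of $\mathcal H_1$ [15], so the $p$ coefficients $\beta_\alpha$ are identifiable.

A budget of $n$ measurements with unit noise variance is shared equally among the points of a design $\mathcal C\subset X$. We write $\mathcal R_\alpha(\mathcal C)$ for the minimax mean squared error of estimating $\beta_\alpha$. The question is the following.

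> *How many distinct sites are needed to estimate the parametric component as well as with $n$ sites, and does a determinantal design achieve this number?*

### 1.1. Contributions

All rates are expressed through

$$
m=\frac{\log n}{\log\log n}.
$$

**Optimal designs.** Our main result consists of a lower bound (Theorem 3.4) and a matching construction (Theorem 4.1). For $d\ge3$ and all large $k$ and $n$, they give

$$
\inf_{|\mathcal C|\le k}\mathcal R_\alpha(\mathcal C)\asymp\frac{1}{\min\{k,m^{d/2}\}\,\min\{k,m\}^{|\alpha|}}. \tag{1.2}
$$

One design attains this rate for all $\alpha$, using the penalized least-squares estimator of [9]. In particular, no design and no estimator improves on the logarithmic rate $m^{-d/2-|\alpha|}$. The theorems also cover $d=1$, and $d=2$ with a factor $\log^8k$ in the size of the design.

**Determinantal designs.** For independent uniform inputs, a determinantal design of size $k\le cm^d$ satisfies

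$$
\mathcal R_\alpha(\mathcal C)\asymp k^{-1/2-|\alpha|/d} \tag{1.3}
$$

with high probability (Theorem 5.3). The lower bound comes from the good conditioning of these designs.

**A square-root law.** For the same inputs, $d_{\rm eff}=d_{\rm eff}(\widetilde K)\asymp m^d$. The number of sites needed to match the risk of the full data set up to a constant has the following order (Corollary 5.4).

| Dimension | Best subset of the inputs | Determinantal design |
|---|---|---|
| $d=1$ | $d_{\rm eff}$ | $d_{\rm eff}$ |
| $d=2$ | between $\sqrt{d_{\rm eff}}$ and $\sqrt{d_{\rm eff}}\,\log^8d_{\rm eff}$ | $d_{\rm eff}$ |
| $d\ge3$ | $\sqrt{d_{\rm eff}}$ | $d_{\rm eff}$ |

Informally, measurements in $X$ allow extrapolation of $f$ to a ball of radius about $\sqrt m$. On most of this ball $g$ is small, so the trend can be read off there. A diverse design extrapolates by recovering about $m^d$ Taylor coefficients. The ball contains only about $m^{d/2}$ unit cubes, and our designs spend a bounded number of sites on each cube that they reach.

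### 1.2. Related work

Designs for regression coefficients under correlated errors go back to Sacks and Ylvisaker [17]. The absence of constants and polynomials from the Gaussian space was proved in [18, 15] and extended to other kernels in [7, 13].

The closest earlier work is by Dette and Zhigljavsky [7], who refine results of Xu and Stein [19]. They compute the variance of the best linear estimator of a constant mean from $k$ exact derivatives at a point of the line. For the Gaussian kernel it has order $k^{-1/2}$, so this rate for the noise-free univariate intercept is theirs. Equation (1.3) shows that determinantal designs keep that exponent in every dimension. We are not aware of an earlier determination of the joint dependence on $k$ and $n$ in (1.2).

Stable extrapolation of entire functions is studied in [2], and consequences of analyticity for Gaussian kernel regression in [14]. Extraction of Taylor coefficients, as in our Lemma 5.2, is used in [16] for covariance parameters. We claim no novelty for the order of the effective dimension; see [11] for general bounds.

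Several tools are borrowed. Lemma 2.2 is a standard optimal recovery argument [8]. The translation argument in Proposition 3.2 follows Borwein and Erdélyi [4]. Symmetric polynomials are used as in the analysis of volume sampling [6]. Proposition 4.3 uses the energy method for random Weierstrass-type series [12, 10], and the domain in the proof of Lemma 4.2 is modelled on the subordination domains of [3].

### 1.3. Organization of the paper

Section 2 reduces the minimax risk to a quadratic problem. Section 3 proves the lower bound, Section 4 constructs the optimal designs, and Section 5 treats determinantal designs. Auxiliary results and two deferred proofs are in the Appendix.

### 1.4. Notations

The letters $\alpha,\nu$ denote multi-indices, and $|\alpha|$ is the total degree. For vectors, $|\cdot|$ is the Euclidean norm. For a design $\mathcal C=\{x_1,\dots,x_k\}$, the kernel matrix is $K_{\mathcal{CC}}$, the feature matrix is $V_{\mathcal C}=[x_i^\alpha]_{i,\alpha}$, and $\langle w,f\rangle=\sum_iw_if(x_i)$. The eigenvalues $\lambda_i(A)$ are in decreasing order, and $E_j(A)$ is their $j$-th elementary symmetric polynomial. For a polynomial $h=\sum h_\nu x^\nu$, put $[h]_R=\sum|h_\nu|R^{|\nu|}$. A *unit cube* is a translate of $[0,1)^d$ by an integer vector.

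The positive constants $c,C$, those implicit in $\lesssim$ and $\asymp$, and the meaning of "large" depend only on $d,r,a$, unless stated otherwise. We always take $n$ large, so that

$$
m^m\le n\le(2m)^{2m}. \tag{1.4}
$$

## 2. Designs, minimax risk and definitions

**Definition 2.1 (risk of a design).** A design $\mathcal C$ is a set of $k$ distinct points of $X$. It provides $y_i=f(x_i)+\epsilon_i$ with independent errors $\epsilon_i\sim\mathcal N(0,k/n)$, corresponding to $n/k$ measurements per site. We set

$$
\mathcal R_\alpha(\mathcal C)=\inf_{\hat\beta_\alpha}\sup_f\mathbb E(\hat\beta_\alpha-\beta_\alpha)^2,
$$

where $\hat\beta_\alpha$ ranges over all estimators and $f$ over (1.1). We also set

$$
\|w\|_{\mathcal C}^2=w^\top\Big(K_{\mathcal{CC}}+\frac kn\mathbb I\Big)w,\qquad v_\alpha(\mathcal C)=\inf\big\{\|w\|_{\mathcal C}^2:\ V_{\mathcal C}^\top w=e_\alpha\big\},
$$

where $e_\alpha$ is a coordinate vector. The noise-free version $v^0_\alpha(\mathcal C)$ is obtained by deleting the term $\frac kn\mathbb I$.

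**Lemma 2.2 (reduction to a quadratic problem).** *We have $v_\alpha(\mathcal C)/7\le\mathcal R_\alpha(\mathcal C)\le v_\alpha(\mathcal C)$ and*

$$
v_\alpha(\mathcal C)=\sup\Big\{\beta_\alpha^2:\ \|g\|^2+\frac nk\sum_{x\in\mathcal C}f(x)^2\le1\Big\}. \tag{2.1}
$$

*Similarly, $v_\alpha^0(\mathcal C)$ is the supremum of $\beta_\alpha^2$ over the functions (1.1) that vanish on $\mathcal C$.*

*Proof.* For fixed $\beta$, the minimum over $g$ of the expression constrained in (2.1) is $\beta^\top J\beta$, where $J=V_{\mathcal C}^\top(K_{\mathcal{CC}}+\frac kn\mathbb I)^{-1}V_{\mathcal C}$. Both sides of (2.1) therefore equal $e_\alpha^\top J^+e_\alpha$ if $e_\alpha$ is in the range of $J$, and both are infinite otherwise. The noise-free case is the same.

If $V_{\mathcal C}^\top w=e_\alpha$, the estimator $w^\top y$ has squared bias $\langle w,g\rangle^2\le w^\top K_{\mathcal{CC}}w$ and variance $\frac kn|w|^2$. This proves the upper bound.

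If $f$ is feasible in (2.1), the data means under $f$ and $-f$ are at most two standard deviations apart. Every test between them has average error at least $\Pr(\mathcal N(0,1)>1)>1/7$. An estimate with the wrong sign has loss at least $\beta_\alpha^2$, which proves the lower bound. ∎

When $V_{\mathcal C}$ has full column rank, the optimal $w^\top y$ is the coefficient returned by the penalized least-squares system of [9, Section 3.1] with $\gamma=1/n$.

**Definition 2.3 (determinantal design [1, 9]).** Identify $n$ distinct inputs with $[n]=\{1,\dots,n\}$, suppose that $V$ has full column rank, and put

$$
\Delta(\mathcal C)=(-1)^p\det\begin{pmatrix}K_{\mathcal{CC}}&V_{\mathcal C}\\V_{\mathcal C}^\top&0\end{pmatrix}=\det(K_{\mathcal{CC}})\det(V_{\mathcal C}^\top K_{\mathcal{CC}}^{-1}V_{\mathcal C}).
$$

The process $DPP(K/\lambda,V)$ gives $\mathcal C$ a probability proportional to $\lambda^{p-|\mathcal C|}\Delta(\mathcal C)$. The normalizing constant is $\det(V^\top V)\det(\mathbb I+\widetilde K/\lambda)$.

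Comparing powers of $\lambda$ shows that, conditionally on $|\mathcal C|=k$,

$$
\Pr(\mathcal C)=\Delta(\mathcal C)/Z_k,\qquad Z_k=\det(V^\top V)\,E_{k-p}(\widetilde K). \tag{2.2}
$$

This is also the fixed-size process used in the experiments of [9].

**Remark 2.4 (the parametric block).** The lower right block of [9, Theorem 4.1] would give the mean of $v_\alpha^0(\mathcal C)$. That block does not hold as stated, because singular submatrices also contribute to the determinant expansion. For $K=\mathbb I_2$ and $V=(1,1)^\top$, its two sides are $-3/4$ and $-1$. Our proofs use only (2.2).

Finally, the functions $\varphi_\nu(x)=e^{-|x|^2/2}x^\nu/\sqrt{\nu!}$ form an orthonormal basis of $\mathcal H_1$ [18]. They satisfy

$$
w^\top K_{\mathcal{CC}}w=\sum_\nu\langle w,\varphi_\nu\rangle^2,\qquad \sum_{|\nu|=s}\varphi_\nu(x)^2=e^{-|x|^2}\frac{|x|^{2s}}{s!},\qquad x^{e_j}\varphi_\nu=\sqrt{\nu_j+1}\,\varphi_{\nu+e_j}. \tag{2.3}
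$$

Expanding $e^{|x|^2/2}$ gives the pointwise identity $1=\sum_\nu\psi_\nu\varphi_\nu$. Only even multi-indices occur, and

$$
\psi_{2\nu}^2=\prod_j4^{-\nu_j}\binom{2\nu_j}{\nu_j}\le\prod_j(1+\nu_j)^{-1/2}. \tag{2.4}
$$

## 3. A lower bound for arbitrary designs

The lower bound depends on the highest degree that a design can detect.

**Definition 3.1 (resolution).** A design has resolution at most $M\ge1$ if $|\langle w,\varphi_\nu\rangle|\le2^{-|\nu|}\|w\|_{\mathcal C}$ for all $w$ and all $|\nu|>M$.

**Proposition 3.2 (resolution limits accuracy).** *If $\mathcal C$ has $k$ points and resolution at most $M$, then for all $w$ and $|\alpha|\le r$,*

$$
\langle w,x^\alpha\rangle^2\lesssim\min\{k,M^{d/2}\}\,M^{|\alpha|}\,\|w\|_{\mathcal C}^2.
$$

*In particular, $1/v_\alpha(\mathcal C)\lesssim\min\{k,M^{d/2}\}M^{|\alpha|}$. The same holds in the noise-free case.*

*Proof.* Let $w'$ be obtained by multiplying each $w_i$ by the $j$-th coordinate of $x_i$. By (2.3),

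$$
w'^\top K_{\mathcal{CC}}w'=\sum_\nu\nu_j\langle w,\varphi_\nu\rangle^2\le\Big(M+\sum_\nu|\nu|4^{-|\nu|}\Big)\|w\|_{\mathcal C}^2.
$$

Also $|w'|\le a|w|$, so $\|w'\|_{\mathcal C}^2\lesssim M\|w\|_{\mathcal C}^2$. Repeating this step $|\alpha|$ times reduces the claim to $\alpha=0$.

By (2.4), $|\psi_\nu|\le1$ and $\sum_{|\nu|\le M}\psi_\nu^2\lesssim M^{d/2}$. Splitting the expansion of $1$ at degree $M$ gives

$$
|\langle w,1\rangle|\le\Big(CM^{d/4}+\sum_\nu2^{-|\nu|}\Big)\|w\|_{\mathcal C}\lesssim M^{d/4}\|w\|_{\mathcal C}.
$$

For the bound in terms of $k$, consider the span of the $k$ functions $\omega\mapsto e^{\mathrm i\omega\cdot x_i}$. Take a basis $P_1,\dots,P_k$ orthonormal in $L^2([0,1]^d)$. Some $\omega_0\in[0,1]^d$ satisfies $\sum_j|P_j(\omega_0)|^2\le k$. Hence $|P(\omega_0)|^2\le k\int_{[0,1]^d}|P|^2$ for every $P$ in the span. The span is translation invariant, so $P(\omega)=\sum_iw_ie^{\mathrm i\omega\cdot x_i}$ satisfies

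$$
\langle w,1\rangle^2=|P(0)|^2\le k\int_{[-1,1]^d}|P|^2\lesssim k\int_{\mathbb R^d}|P(\omega)|^2\frac{e^{-|\omega|^2/2}}{(2\pi)^{d/2}}\,\mathrm d\omega=k\,w^\top K_{\mathcal{CC}}w.\qquad∎
$$

**Lemma 3.3 (two bounds on the resolution).**

1. *If $t\ge2$ and $\lambda_{\min}(K_{\mathcal{CC}}+\frac kn\mathbb I)\ge kt^{-t}$, the resolution is at most $Ct$.*
2. *Every design of $k$ points has resolution at most $Ck$, also in the noise-free case.*

*Proof.* Write $s=|\nu|$. In the first case, (2.3) gives

$$
\langle w,\varphi_\nu\rangle^2\le k|w|^2\frac{(da^2)^s}{s!}\le t^t\Big(\frac{eda^2}{s}\Big)^s\|w\|_{\mathcal C}^2.
$$

This is at most $4^{-s}\|w\|_{\mathcal C}^2$ when $s\ge\max\{1,4eda^2\}t$.

For the second claim, choose $j$ with $b=\nu_j\ge s/d$, and suppose $b\ge2k$. Let $z_1,\dots,z_k\in[-a,a]$ be the $j$-th coordinates of the sites. Let $\sum_{l<k}c_lz^l$ be the remainder of $z^b$ modulo $\prod_i(z-z_i)$. Divided differences of order $l$ of $z^b$ on $[-a,a]$ are bounded by $\binom bla^{b-l}$. Newton's formula therefore gives

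$$
\sum_l|c_l|\le\sum_l\binom bla^{b-l}(1+a)^l\le(1+2a)^b.
$$

On $\mathcal C$, we have $\varphi_\nu=\sum_lc_l\sqrt{l!/b!}\,\varphi_{\nu-(b-l)e_j}$. Since $l!/b!\le1/\lceil b/2\rceil!$, it follows that

$$
|\langle w,\varphi_\nu\rangle|\le\frac{(1+2a)^b}{\sqrt{\lceil b/2\rceil!}}\,(w^\top K_{\mathcal{CC}}w)^{1/2}.
$$

For large $b$, the prefactor is at most $2^{-db}\le2^{-s}$. ∎

**Theorem 3.4 (lower bound).** *Let $\mu=\min\{k,m\}$. Every design of at most $k$ points satisfies, for all $|\alpha|\le r$,*

$$
\mathcal R_\alpha(\mathcal C)\gtrsim\frac1{\min\{k,\mu^{d/2}\}\,\mu^{|\alpha|}}.
$$

*Proof.* By (1.4), the first part of Lemma 3.3 applies with $t=2m$. Together with the second part, it bounds the resolution by $C\mu$. Apply Proposition 3.2 and Lemma 2.2. ∎

For $d\ge2$, we have $\min\{k,\mu^{d/2}\}=\min\{k,m^{d/2}\}$, as in (1.2).

## 4. Optimal designs from rational curves

**Theorem 4.1 (matching designs).** *Suppose that every point of $X$ is within distance $n^{-1/(2d)}$ of an input. Let $k$ be large and $\mu=\min\{k,m\}$. There is a subset $\mathcal C$ of the inputs such that, for all $|\alpha|\le r$,*

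$$
\mathcal R_\alpha(\mathcal C)\lesssim\frac1{\min\{k,\mu^{d/2}\}\,\mu^{|\alpha|}}.
$$

*It has at most $k$ points if $d\ne2$, and at most $\mu\log^8\mu$ points if $d=2$.*

We first show that a few values near the origin control $f$ at many distant points of a curve. We then choose curves for which these points are well spread.

### 4.1. Extrapolation along a curve

Given finitely many positive integers $N_j$ and vectors $b_j\in\mathbb R^d$, define

$$
\Gamma(u)=\sum_jb_j\frac{2u^{N_j}}{1+u^{2N_j}},\qquad\text{so that}\qquad\Gamma(e^{\mathrm i\theta})=\sum_jb_j\sec(N_j\theta). \tag{4.1}
$$

This curve is real for small real $u$, where we measure $f$. It is also real on the unit circle, where we recover $f$. For an entire function $f$ and $s\in\mathbb R^d$, put

$$
f^*(s)=\sup_{z\in\mathbb C^d}|f(z)|e^{-2|z-s|^2}.
$$

**Lemma 4.2 (stable extrapolation).** *Let $T_j>0$ satisfy $\sum_j1/T_j\le1/16$, and put $B=\sum_jT_j^6N_j|b_j|^2$. Let $0<\eta<1$, and let $\ell$ be an integer with*

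$$
\ell\ge2\pi B+4\pi\log(9/\eta)\max_jN_jT_j.
$$

*Let $\mathcal A$ be a finite set containing the nodes $\Gamma(i/\ell^3)$, $1\le i\le\ell$. Suppose that $\theta_0\in\mathbb R$ satisfies $|\cos(N_j\theta_0)|\ge1/T_j$ for all $j$, and put $s=\Gamma(e^{\mathrm i\theta_0})$. Then every entire function $f$ that is real on $\mathbb R^d$ satisfies*

$$
|f(s)|\le\eta\max\Big\{f^*(s),\ \ell^{5\ell}\max_{\mathcal A}|f|\Big\}. \tag{4.2}
$$

*Proof.* See Appendix A.2. ∎

### 4.2. Curves that reach many unit cubes

**Proposition 4.3 (spreading the targets).** *Fix $x^\circ\in\mathbb R^d\setminus\{0\}$ and $0<\eta<1$, and allow constants to depend on them. Let $R$ be large and let $S\ge1$ be an integer. There are an integer $\ell\lesssim R^2$, a set $\mathcal A\subset X$ of at most $S\ell$ points, and a set $\mathcal G$ with the following properties.*

1. *Every $s\in\mathcal G$ satisfies $|s-Rx^\circ|\le\eta R$ and (4.2).*
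2. *Each unit cube contains at most one point of $\mathcal G$.*
3. *$|\mathcal G|\gtrsim\min\{SR^2/\Lambda,R^d\}$, where $\Lambda=\log^8R$ if $d=2$ and $\Lambda=1$ otherwise.*

*Proof.* Put $\eta'=\eta/(12(|x^\circ|+1))$ and $I=[\pi/4,\pi/4+\eta']$. On $I$, we have $1\le\sec(\theta)/\sqrt2\le1+3\eta'$.

All the curves below have $B\lesssim R^2$, $\max N_jT_j\lesssim R^2$ and $\sum|b_j|\lesssim R$. Lemma 4.2 therefore applies with $\ell=\lceil CR^2\rceil$. The nodes have norm at most $2\ell^{-2}\sum|b_j|$, so they lie in $X$ for large $R$.

If $d=1$, take one term with $N=1$, $T=32$ and $b=Rx^\circ/\sqrt2$. The points $b\sec\theta$, $\theta\in I$, fill an interval of length $\gtrsim R$ in the required ball, which proves the claim. Assume from now on that $d\ge2$.

*The random curve.* For $0\le j<L$, put $T_j=8\pi t_j/\eta'$, where

$$
(t_j,\sigma_j)=\big((j+1)^2,\,2^{2j/5}\big)\ \text{ if }d\ge3,\qquad(t_j,\sigma_j)=\big(L,\,2^{j/2}\big)\ \text{ if }d=2.
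$$

Let $\xi,\xi_j,\xi_j'$ be independent and uniform in the unit ball of $\mathbb R^d$. Define a curve of the form (4.1) by

$$
\Gamma(e^{\mathrm i\theta})=\frac R{\sqrt2}\Big(x^\circ+\frac\eta4\xi\Big)\sec\theta+\sum_{j=0}^{L-1}\sigma_j\Big(\xi_j\sec(2^{L-j}\theta)+\xi_j'\sec\big((2^{L-j}+1)\theta\big)\Big).
$$

Assign $T=32$ to the first term and $T=T_j$ to both terms of index $j$. Since $\sum1/t_j\le2$, the reciprocals of these numbers sum to at most $1/16$.

The terms in the sum contribute at most $B_L=3\sum_jT_j^62^{L-j}\sigma_j^2$ to $B$, and each has $NT\le B_L$. We have $B_L\asymp2^L$ for $d\ge3$ and $B_L\asymp L^72^L$ for $d=2$. Choose the largest $L$ with $B_L\le(\eta R/2)^2$. Then $2^L\gtrsim R^2$ for $d\ge3$, and $2^L/L\gtrsim R^2/\log^8R$ for $d=2$.

*Admissible angles.* Let $I'\subset I$ consist of the angles satisfying all the cosine conditions of Lemma 4.2. This set is deterministic. The set $\{\theta\in[0,\pi]:|\cos N\theta|<1/T\}$ has measure at most $\pi/T$, and the first term excludes no point of $I$. Thus $I'$ has measure at least $\eta'/2$.

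For $\theta\in I'$, the first term of the curve is within $\eta R/2$ of $Rx^\circ$. By Cauchy–Schwarz, the other terms have total norm at most $2\sum_jT_j\sigma_j\le\sqrt{B_L}\le\eta R/2$. Hence all these points have property 1.

*Collisions on one curve.* Let $\theta,\theta'\in I'$, and put $\bar\theta=(\theta+\theta')/2$ and $\omega=|\theta-\theta'|/2$. If $\omega\ge2^{-L-1}$, there is an index $j$ such that $N=2^{L-j}$ satisfies $1/2\le N\omega<1$. Both $N\omega$ and $(N+1)\omega$ lie in $[1/2,2]$. Moreover,

$$
|\sin N\bar\theta|+|\sin(N+1)\bar\theta|\ge\sin\bar\theta\ge1/2.
$$

For one of $N'\in\{N,N+1\}$, we therefore have

$$
|\sec N'\theta-\sec N'\theta'|\ge|\cos N'\theta-\cos N'\theta'|=2|\sin N'\bar\theta|\,|\sin N'\omega|\ge1/5.
$$

Condition on all the random vectors except the one attached to $N'$. The difference of the two curve points is then uniform in a ball of radius at least $\sigma_j/5$. The points share a unit cube with probability $\lesssim\sigma_j^{-d}$.

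For independent uniform angles in $I'$, the index $j$ occurs with probability $\lesssim2^{j-L}$, and $\omega<2^{-L-1}$ has probability $\lesssim2^{-L}$. The probability of sharing a cube is thus

$$
\lesssim2^{-L}\Big(1+\sum_{j<L}2^j\sigma_j^{-d}\Big)\lesssim\Lambda/R^2.
$$

*Several curves.* Take $S$ independent curves, and let $\mathcal A$ be the union of their nodes. Points on different curves share a cube with probability $\lesssim R^{-d}$, as is seen by conditioning on everything except one of the vectors $\xi$.

Draw two points independently, each by choosing a uniform curve and a uniform angle in $I'$. They share a cube with probability at most $C(\Lambda/(SR^2)+R^{-d})$. Fix a realization of the curves for which this bound holds. A distribution on $J$ cubes has collision probability at least $1/J$. Choosing one admissible curve point in each cube reached gives $\mathcal G$. ∎

### 4.3. Proof of Theorem 4.1

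Fix nonzero points $x_1^\circ,\dots,x_p^\circ$ that are unisolvent for polynomials of degree at most $r$. For $R\ge1$ and $|s-Rx_i^\circ|\le\eta R$, rescaling gives

$$
[q]_R\le C_0\max_l|q(Rx_l^\circ)|,\qquad|q(s)-q(Rx_i^\circ)|\le C_0\eta[q]_R,\qquad q^*(s)\le C_0[q]_R, \tag{4.3}
$$

where $C_0\ge1$ does not depend on $\eta\in(0,1)$. Fix $\eta=1/(4C_0^2)$.

Put $G=\min\{k,\mu^{d/2}\}$ and $R^2=c\mu$. Choose $c$ so small that Proposition 4.3 gives $\ell\le\mu/(20dp)$ for every $x_i^\circ$. Apply that proposition to each $x_i^\circ$ with

$$
S=1\ \ (d=1),\qquad S=\lceil\log^8R\rceil\ \ (d=2),\qquad S=\lfloor G/\mu\rfloor\ \ (d\ge3).
$$

The resulting target sets satisfy $|\mathcal G_i|\gtrsim G$. Let $\mathcal A$ be the union of the node sets, and obtain $\mathcal C$ by replacing every node with a nearest input. Then $|\mathcal C|\le S\mu/20$. This gives the stated size, and shows that $|\mathcal C|$ is at most a power of $m$.

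Let $f=q+g$ be feasible in (2.1). Then $|f|\le\sqrt{|\mathcal C|/n}$ on $\mathcal C$. The reproducing property shows that $g$ is $1$-Lipschitz, while $q$ is $C[q]_R$-Lipschitz on $X$. By (1.4), $\ell^{5\ell}\le n^{1/(4d)}$. For large $n$, it follows that

$$
\ell^{5\ell}\max_{\mathcal A}|f|\le C\sqrt{|\mathcal C|}\,n^{-1/(4d)}(1+[q]_R)\le n^{-1/(5d)}(1+[q]_R).
$$

By Lemma A.1, each $\mathcal G_i$ contains a point $s_i$ with $g^*(s_i)\lesssim G^{-1/2}$. Using $q(s_i)=f(s_i)-g(s_i)$ together with (4.2) and (4.3), we obtain

$$
|q(Rx_i^\circ)|\le2C_0\eta[q]_R+2g^*(s_i)+n^{-1/(5d)}(1+[q]_R).
$$

Consequently,

$$
[q]_R\le\tfrac12[q]_R+CG^{-1/2}+C_0n^{-1/(5d)}(1+[q]_R).
$$

Since $G\le m^{d/2}$, this yields $[q]_R\lesssim G^{-1/2}$. Thus $\beta_\alpha^2\lesssim G^{-1}\mu^{-|\alpha|}$, and Lemma 2.2 completes the proof. ∎

## 5. The rate of determinantal designs

In this section, the $n$ inputs are independent and uniform in $X$. We fix $0<\delta<1$ and allow constants to depend on it. Write $\|f\|_n^2=\frac1n\sum_{i=1}^nf(x_i)^2$.

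### 5.1. Preliminary results about the inputs

**Lemma 5.1 (regularity of the inputs).** *With probability at least $1-\delta$, the following hold.*

1. *Every point of $X$ is within $n^{-1/(2d)}$ of an input.*
2. *$[h]_1\le C^t\|h\|_n$ for all integers $1\le t\le m$ and all polynomials $h$ of degree at most $t$.*
3. *$\det(V^\top V/n)\ge c$, and $\lambda_k(K)\ge n\exp(-Ck^{1/d}\log k)$ for all $2\le k\le n$.*

*Proof.* See Appendix A.3. ∎

For the rest of the section, we fix inputs with these properties. There are at most $t^d$ multi-indices with $|\nu|<t$. Truncating the expansion of $K$ and using (2.3) therefore gives

$$
\sum_{i>t^d}\lambda_i(K)\le n\,\frac{(da^2)^t}{t!}. \tag{5.1}
$$

We also use the interlacing inequalities $\lambda_{i+p}(K)\le\lambda_i(\widetilde K)\le\lambda_i(K)$.

**Lemma 5.2 (small functions have small trends).** *Let $t\le m$ be a large integer. If $f$ is of the form (1.1) and $\|f\|_n^2\le t^{-t}$, then $\beta_\alpha^2\lesssim t^{-d/2-|\alpha|}$.*

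*Proof.* Put $Q=1+[q]_1$ and write $e^{|x|^2/2}f(x)=\sum_\nu f_\nu x^\nu/\sqrt{\nu!}$. By (2.3) and (2.4), $|f_\nu|\le Q(1+|\nu|)^{r/2}$. By Cauchy–Schwarz, the terms of degree $s\ge1$ have total absolute value at most $Q(C_1|x|/\sqrt s)^s$. The Taylor polynomial $h$ of degree $t$ thus satisfies

$$
|e^{|x|^2/2}f(x)-h(x)|\le Q\big(C_1|x|/\sqrt t\big)^t\qquad\text{if }C_1|x|\le\sqrt t/2.
$$

Apply this on $X$. The hypothesis and the second part of Lemma 5.1 give $[h]_1\le Q(C_2/\sqrt t)^t$.

Set $R=\sqrt t/(2\max\{C_1,C_2\})\ge1$. The last two bounds imply $|f(x)|\le2^{1-t}Q$ for $|x|\le R$. Since $\|g\|_{L^2(\mathbb R^d)}\lesssim1$ by Lemma A.1,

$$
R^{d/2}[q]_R\lesssim\|q\|_{L^2(|x|\le R)}\lesssim1+R^{d/2}2^{-t}(1+[q]_R).
$$

For large $t$, this gives $[q]_R\lesssim R^{-d/2}$. ∎

### 5.2. Risk of the full data set and of its determinantal subsets

**Theorem 5.3 (determinantal rate).** *The full data set satisfies $\mathcal R_\alpha([n])\asymp m^{-d/2-|\alpha|}$ and $d_{\rm eff}(\widetilde K)\asymp m^d$.*

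*Let $\lambda>0$, let $k\le n$ be large, and let $\mathcal C\sim DPP(K/\lambda,V)$. Conditionally on $|\mathcal C|=k$, with probability at least $1-2/k$, all $|\alpha|\le r$ satisfy*

$$
\mathcal R_\alpha(\mathcal C)\gtrsim\min\{k^{1/d},m\}^{-d/2-|\alpha|},
$$

*and also the reverse inequality if $k\le cm^d$.*

*Proof. Full data set.* The risk bounds follow from Theorem 3.4, and from (2.1) and Lemma 5.2 with $t=\lfloor m\rfloor$. By Lemma 5.1 and interlacing, at least $cm^d$ eigenvalues of $\widetilde K$ exceed $1$. By (5.1) with $t=\lceil Cm\rceil$, the eigenvalues after the first $t^d$ sum to at most $1$. Hence $d_{\rm eff}(\widetilde K)\asymp m^d$.

*Lower bound.* The diagonal entries of $V_{\mathcal C}^\top K_{\mathcal{CC}}^{-1}V_{\mathcal C}$ are $\sup_w\langle w,x^\alpha\rangle^2/(w^\top K_{\mathcal{CC}}w)$. By the noise-free versions of Proposition 3.2 and Lemma 3.3, they are $\lesssim k^{1+r}$. Hadamard's inequality gives $\Delta(\mathcal C)\le k^C\det K_{\mathcal{CC}}$. By (2.2) and Cramer's rule,

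$$
\mathbb E\operatorname{Tr}K_{\mathcal{CC}}^{-1}\le\frac{k^C}{Z_k}\sum_{|\mathcal C|=k}\sum_{i\in\mathcal C}\det K_{\mathcal C\setminus i,\,\mathcal C\setminus i}\le\frac{k^C\,n\,E_{k-1}(K)}{\det(V^\top V)\,E_{k-p}(\widetilde K)}.
$$

In each term of $E_k(K)$, separate the $p$ factors of smallest index. The remaining indices exceed $p$. Interlacing and $\operatorname{Tr}K=n$ then give $E_k(K)\le n^pE_{k-p}(\widetilde K)$. With Lemmas A.3 and 5.1, we obtain

$$
\mathbb E\operatorname{Tr}K_{\mathcal{CC}}^{-1}\le\frac{k^{C+1}\,n}{\lambda_k(K)\det(V^\top V/n)}\le\exp(C'k^{1/d}\log k).
$$

By Markov's inequality, with probability at least $1-1/k$,

$$
\lambda_{\min}(K_{\mathcal{CC}})\ge\exp(-Ck^{1/d}\log k). \tag{5.2}
$$

On this event, Lemma 3.3 bounds the resolution by $C\min\{k^{1/d},m\}$. Proposition 3.2 and Lemma 2.2 give the lower bound.

*Upper bound.* Let $k\le cm^d$ with $c$ small. Then (5.2) implies $\lambda_{\min}(K_{\mathcal{CC}})\ge k/n$, so $v_\alpha(\mathcal C)\le2v^0_\alpha(\mathcal C)$. It suffices to bound $\beta_\alpha$ for functions (1.1) that vanish on $\mathcal C$.

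For $j\notin\mathcal C$, let $w\in\mathbb R^n$ be $e_j$ minus the vector of weights of the semi-parametric interpolator at $x_j$. Then $V^\top w=0$, and the Schur complement formula gives $w^\top Kw=\Delta(\mathcal C\cup j)/\Delta(\mathcal C)$. Every such function has $f(x_j)=\langle w,g\rangle$, and hence

$$
\|f\|_n^2\le Y(\mathcal C):=\frac1n\sum_{j\notin\mathcal C}\frac{\Delta(\mathcal C\cup j)}{\Delta(\mathcal C)}.
$$

Put $t=\lfloor(k-p)^{1/d}/2\rfloor$. By (2.2), Lemma A.3 and (5.1),

$$
\mathbb EY\le\frac{k+1}n\,\frac{Z_{k+1}}{Z_k}\le\frac{k+1}n\sum_{i>k-p}\lambda_i(K)\le(k+1)\frac{(da^2)^{2t}}{(2t)!}\le\frac{t^{-t}}k
$$

for large $k$. Thus $Y\le t^{-t}$ with probability at least $1-1/k$. Lemmas 5.2 and 2.2 finish the proof. ∎

Fix a sufficiently large constant $A$. Call a design *efficient* if $\mathcal R_\alpha(\mathcal C)\le A\,\mathcal R_\alpha([n])$ for all $|\alpha|\le r$. Constants in the next statement may depend on $A$.

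**Corollary 5.4 (square-root law).** *Put $D=d_{\rm eff}(\widetilde K)$. The size $k_\star$ of a smallest efficient subset of the inputs satisfies*

$$
k_\star\asymp D\ \ (d=1),\qquad\sqrt D\lesssim k_\star\lesssim\sqrt D\log^8D\ \ (d=2),\qquad k_\star\asymp\sqrt D\ \ (d\ge3).
$$

*In every dimension, a determinantal design of fixed or random size that is efficient with probability at least $1/2$ has $\mathbb E|\mathcal C|\gtrsim D$. A fixed size of order $D$ suffices.*

*Proof.* By Theorem 3.4 with $\alpha=0$, efficiency requires $k\gtrsim\max\{m,m^{d/2}\}$. Theorem 4.1 with $k$ of this order gives the upper bounds on $k_\star$.

By Theorems 3.4 and 5.3, a determinantal design of any given size below $c'm^d$ is efficient with probability at most $1/4$, provided $c'$ is small. Efficiency with probability $1/2$ therefore forces $\Pr(|\mathcal C|\ge c'm^d)\ge1/4$. Sufficiency follows from Theorem 5.3 with $k=\lfloor cm^d\rfloor$. ∎

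## 6. Discussion and conclusion

For the polynomial coefficients in dimension $d\ge3$, the design size of [9] can be reduced to its square root, and no further. This gain is incompatible with exact implicit regularization. The matrix that maps labels to interpolated values has trace $|\mathcal C|$. Any random design whose interpolators average to the regularized regressor therefore has mean size $p+d_{\rm eff}$.

Our results concern the coefficients and do not affect the prediction guarantees of [9]. The dimension is fixed, the constants are large, and the construction relies on the analyticity of the model. We do not propose it as a practical sampling method. We have not determined whether a logarithmic factor is necessary for $d=2$, and the exponent $8$ is not optimized.

## Appendix

### A.1. Useful results

**Lemma A.1 (functions of $\mathcal H_1$ are small near most cubes).** *Every $g\in\mathcal H_1$ is entire and satisfies $\|g\|_{L^2(\mathbb R^d)}\lesssim\|g\|$. If $\mathcal G$ has at most one point in each unit cube, then $\sum_{s\in\mathcal G}g^*(s)^2\lesssim\|g\|^2$.*

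*Proof.* With the unitary Fourier transform, $\|g\|^2=(2\pi)^{-d/2}\int|\hat g(\omega)|^2e^{|\omega|^2/2}\mathrm d\omega$. Hence $g$ is entire, and Plancherel's theorem gives

$$
\int_{\mathbb R^d}|g(x+\mathrm iy)|^2\mathrm dx\le(2\pi)^{d/2}e^{2|y|^2}\|g\|^2.
$$

If $|z'-z|\le1$, then $3|z'-s|^2\le4|z-s|^2+12$. The sub-mean inequality on unit balls of $\mathbb C^d$ yields

$$
g^*(s)^2\lesssim\iint|g(x+\mathrm iy)|^2e^{-3|x-s|^2-3|y|^2}\,\mathrm dx\,\mathrm dy.
$$

Sum over $s$, use $\sum_se^{-3|x-s|^2}\lesssim1$, and integrate first in $x$. ∎

**Lemma A.2 (Remez inequality [5]).** *If $h$ is a polynomial of degree at most $t$, and a measurable set $E\subset X$ has relative measure at least $u>0$, then $\sup_X|h|\le(4d/u)^t\sup_E|h|$.*

We also use two classical bounds for polynomials of degree at most $t\ge1$:

$$
\sup_X|\nabla h|\le Ct^2\sup_X|h|,\qquad[h]_1\le C^t\sup_X|h|. \tag{A.1}
$$

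The first is Markov's inequality. The second follows from Bernstein's growth estimate in each variable and Cauchy's formula on the unit polydisc.

**Lemma A.3 (symmetric polynomials).** *A positive semi-definite matrix satisfies $\lambda_jE_{j-1}\le jE_j$ and $E_{j+1}\le E_j\sum_{i>j}\lambda_i$.*

*Proof.* We have $jE_j=\sum_{|I|=j-1}\big(\prod_{i\in I}\lambda_i\big)\sum_{i\notin I}\lambda_i$, and each inner sum is at least $\lambda_j$. For the second inequality, separate the factor of largest index in each term of $E_{j+1}$. ∎

### A.2. Proof of Lemma 4.2

By homogeneity, we may assume $f^*(s)\le1$ and $|f|\le\ell^{-5\ell}$ at the nodes. We must prove $|f(s)|\le\eta$. The hypotheses imply $T_j\ge16$ and $\ell\ge6$. Write $\tau=\operatorname{Im}\theta$ and $\Phi(u)=f(\Gamma(u))$.

*Step 1: removing the measured values.* Let $P$ be the polynomial of degree less than $\ell$ that interpolates $\Phi$ at the points $u_i=i/\ell^3$. Lagrange's formula gives

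$$
|P(u)|\le\ell(2\ell^3)^{\ell-1}\ell^{-5\ell}\le e^{-\ell}\qquad(|u|\le1).
$$

The function $\Psi=(\Phi-P)/\prod_i(u-u_i)$ is holomorphic away from the poles of $\Gamma$, which lie on the unit circle. Since $u_i\le\ell^{-2}$,

$$
\tfrac12|u|^\ell\le\prod_i|u-u_i|\le2|u|^\ell\qquad(e^{-1}\le|u|\le1). \tag{A.2}
$$

*Step 2: a domain that avoids the poles.* On the upper half-plane, define the harmonic function

$$
h(\theta)=\operatorname{Im}\Big(\theta-\sum_j\frac{\tan(N_j\theta)}{T_j^3N_j}\Big)=\tau\Big(1-\sum_j\frac{|\sec(N_j\theta)|^2}{T_j^3}\,\frac{\sinh(2N_j\tau)}{2N_j\tau}\Big). \tag{A.3}
$$

Let $U=\{\theta:\tau>0,\ h(\theta)>0\}$. Since $\sinh x\ge x$ for $x\ge0$, we have $|\sec(N_j\theta)|\le T_j^{3/2}$ on $\overline U$. Thus $\overline U$ contains no pole, and $h=0$ on $\partial U$. Moreover, $\operatorname{Im}\tan(N_j\theta)\le\coth(N_j\tau)$, so $U$ contains the half-plane $\tau\ge1$.

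*Step 3: a harmonic bound for the curve.* Put $\zeta_j=-\mathrm iN_j(\theta-\theta_0)$. If $|\zeta_j|\le1$, then

$$
|\cos(N_j\theta)-\cos(N_j\theta_0)|\le2|\zeta_j|. \tag{A.4}
$$

If $\operatorname{Re}\zeta\ge0$, then

$$
\tfrac14\min\{1,|\zeta|^2\}\le\operatorname{Re}\frac\zeta{1+\zeta}=\frac{\operatorname{Re}\zeta+|\zeta|^2}{|1+\zeta|^2}\le|\zeta|.
$$

Combining these facts with the bounds on the secants, we obtain on $\overline U$

$$
|\sec(N_j\theta)-\sec(N_j\theta_0)|^2\le4T_j^5\min\{1,|\zeta_j|^2\}\le16T_j^5\operatorname{Re}\frac{\zeta_j}{1+\zeta_j}.
$$

Cauchy–Schwarz and $\sum1/T_j\le1/16$ now give, on $\overline U$,

$$
|\Gamma(e^{\mathrm i\theta})-s|^2\le H(\theta):=\sum_jT_j^6|b_j|^2\operatorname{Re}\frac{\zeta_j}{1+\zeta_j}\le B|\theta-\theta_0|. \tag{A.5}
$$

The function $H$ is nonnegative and harmonic in the upper half-plane, and continuous up to its boundary.

*Step 4: the maximum principle.* Consider the subharmonic function

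$$
W(\theta)=\log|\Psi(e^{\mathrm i\theta})|-\ell\tau+\ell h(\theta)-2H(\theta).
$$

It is bounded above on $U$. Indeed, $h\le\tau$, and the closure of $\{e^{\mathrm i\theta}:\theta\in U\}$ is compact and contains no pole. On $\partial U$, we have $\tau<1$ and $h=0$. There, (A.2) and (A.5) give

$$
|\Psi|e^{-\ell\tau}\le2|\Phi-P|\le4e^{2H},
$$

so $W\le\log4$. Apply the maximum principle to $W-\varepsilon\log|\theta+\mathrm i|$ on each component of $U$, and let $\varepsilon\to0$. This shows that $W\le\log4$ throughout $U$. Using (A.2) again,

$$
|\Phi(e^{\mathrm i\theta})|\le8e^{2H(\theta)-\ell h(\theta)}+e^{-\ell}\qquad(\theta\in U,\ \tau\le1). \tag{A.6}
$$

*Step 5: reaching the real point.* Put $\rho=1/(4\max_jN_jT_j)$. On the disc $|\theta-\theta_0|\le\rho$, inequality (A.4) gives $|\sec(N_j\theta)|\le2T_j$. On its upper half, we also have $\sinh(2N_j\tau)\le4N_j\tau$. By (A.3),

$$
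h\ge\tau\Big(1-8\sum_j1/T_j\Big)\ge\tau/2.
$$

The upper half-disc therefore lies in $U$. By (A.5) and (A.6),

$$
|\Phi(e^{\mathrm i\theta})|\le9\exp\big(2B\rho-\ell|\tau|/2\big)
$$

there. The function $\theta\mapsto\Phi(e^{\mathrm i\theta})$ is holomorphic near the closed disc and real for real $\theta$. By reflection, the bound holds on the whole disc.

The mean of $|\tau|$ on the boundary circle is $2\rho/\pi$. The sub-mean inequality for the logarithm of the modulus gives

$$
\log|f(s)|\le\log9+\rho\,(2B-\ell/\pi)\le\log\eta.\qquad∎
$$

### A.3. Proof of Lemma 5.1

Partition $X$ into $O(\sqrt n)$ equal cubes of diameter at most $n^{-1/(2d)}$. By Chernoff's bound, with probability at least $1-\delta/2$ for large $n$, each cube contains at least half its expected number of inputs. This proves the first claim.

By (A.1), $|h|\ge\frac12\sup_X|h|$ on some subcube of $X$ of side $ct^{-2}$. For $t\le m$, this subcube is much larger than the cells of the partition, so it contains at least $c't^{-2d}n$ inputs. Thus $\sup_X|h|\lesssim t^d\|h\|_n$, and (A.1) gives the second claim.

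For the third claim, order the monomials by degree. Let $W_k$ be the $n\times k$ matrix of the first $k$ monomials at the inputs. Their largest degree $t$ satisfies $1\le t\le dk^{1/d}$. By Lemma A.2 and (A.1), a combination $h$ of these monomials with a unit coefficient vector satisfies

$$
\Pr\big(|h(x)|\le(cu)^t\big)\le u
$$

for uniform $x\in X$. Take $u=\delta/(4k^3)$.

Form $\lfloor n/k\rfloor$ disjoint square blocks from the rows of $W_k$. In one block, condition on all rows but one and apply the last bound to a unit vector orthogonal to them. With probability at least $1-ku$, every row has distance at least $(cu)^t$ from the span of the others. The squared Frobenius norm of the inverse block is the sum of the inverse squared distances. The squared least singular value of the block is then at least $(cu)^{2t}/k$.

By Markov's inequality, at least half the blocks have this property, except with probability $\delta/(2k^2)$. A union bound shows that, with probability at least $1-\delta/2$, all $2\le k\le n$ satisfy

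$$
\lambda_{\min}(W_k^\top W_k)\ge\frac{n(cu)^{2t}}{4k^2}\ge n\exp(-Ck^{1/d}\log k).
$$

The columns of $V$ are among those of $W_{p+1}$, which gives $\det(V^\top V/n)\ge c$. Finally, keeping only the first $k$ functions $\varphi_\nu$ in the expansion of $K$ gives

$$
\lambda_k(K)\ge\frac{e^{-da^2}}{t!}\,\lambda_{\min}(W_k^\top W_k)\ge n\exp(-C'k^{1/d}\log k).\qquad∎
$$
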